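# Superlinear convergence of the conjugate gradient and GMRES methods requires approximate eigenvectors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The superlinear convergence of Krylov solvers is usually attributed to the convergence of Ritz values. The classical theorems derive faster convergence from good eigenvalue approximations. We prove converse statements, in exact arithmetic and for every right-hand side.

Suppose that m steps of the conjugate gradient method multiply the A-norm of the error by a times the factor of the preceding m steps. Then a current Ritz pair has a relative residual, in the A⁻¹-norm, of at most a. This bound is sharp for m ≥ 2.

For GMRES and an arbitrary nonsingular matrix, the convergence curve up to step k is logarithmically convex within a factor $2\sqrt{k(1+2\ln\kappa)}/\delta_k$. Here κ is the condition number and $\delta_k$ is the least relative eigenpair residual in the Krylov subspace. The power of $\delta_k$ is optimal. For a nonnormal matrix the approximate eigenpair need not be a Ritz pair. For both methods, eigenpair residuals also bound the loss caused by restarting.

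KEY WORDS: conjugate gradient algorithm, GMRES, superlinear convergence, Ritz values, restarting, pseudospectra.

## 1. Introduction

The conjugate gradient (CG) method of Hestenes and Stiefel [11] and the GMRES method of Saad and Schultz [17] solve a linear system

$$Ax=b. \tag{1}$$

The matrix A is real symmetric positive definite (SPD) for CG, and is any nonsingular complex matrix for GMRES. Let $x_0$ be the starting vector, $r_j=b-Ax_j$ the residuals, $\epsilon_j=x-x_j$ the errors, and $\mathcal K_j=\mathrm{span}\{r_0,\dots,A^{j-1}r_0\}$. If $\Pi_j$ is the set of polynomials of degree at most j with value 1 at the origin, the two methods satisfy respectively

$$E_j\equiv\|\epsilon_j\|_A=\min_{P\in\Pi_j}\|P(A)\epsilon_0\|_A,\qquad \|r_j\|=\min_{P\in\Pi_j}\|P(A)r_0\|. \tag{2}$$

Both methods often speed up as they proceed. Van der Sluis and van der Vorst [21] proved that, once an extreme Ritz value is close to its eigenvalue, CG continues almost as if that eigenvalue were absent. Van der Vorst and Vuik [22] carried this argument over to GMRES, and Simoncini and Szyld [18] recast it in terms of invariant subspaces. The same picture motivates keeping approximate eigenvectors when GMRES is restarted [14].

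These results leave open whether a speed-up can have some other cause. For sequences of symmetric matrices with a limiting eigenvalue distribution, potential theory ties the two phenomena together asymptotically [1, 13]. For a single system we know of no general converse, and for nonnormal matrices the known results seem to speak against one. Any nonincreasing GMRES curve is possible with any nonzero eigenvalues [9], and even with essentially any Ritz values [8].

Our starting point is a formula of Bouyouli, Meurant, Smoch and Sadok [5, Theorem 6]. Let the columns of $V_k$ be an orthonormal basis of $\mathcal K_k$. Let $\theta_i$ be the Ritz values and $\hat\theta_i$ the eigenvalues of $\widehat T_k=(V_k^TA^{-1}V_k)^{-1}$. Then

$$\frac{E_k^2}{E_{k-1}^2}=1-\prod_{i=1}^k\frac{\hat\theta_i}{\theta_i}. \tag{3}$$

Since $\hat\theta_i\le\theta_i$, a large drop of the error in one step forces the two sets of values almost to coincide, as they do for an invariant subspace. Superlinear convergence, however, is usually gradual, and no single step need give a large drop.

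We show that a gradual speed-up also forces an approximate eigenvector. For CG, if $\epsilon_k\neq0$ and $2\le 2m\le k$, some Ritz pair $(\theta,y)$ of step k satisfies

$$\frac{\|Ay-\theta y\|_{A^{-1}}}{\theta\,\|y\|_{A^{-1}}}\le\frac{E_k/E_{k-m}}{E_{k-m}/E_{k-2m}}.$$

For GMRES, if $r_k\ne0$, $0\le l<j<k$ and $\nu=(j-l)/(k-l)$, there are $z\in\mathbb C$ and a nonzero $y\in\mathcal K_k$ with

$$\frac{\|Ay-zy\|}{\|Ay\|}\le 2\sqrt{k(1+2\ln\kappa)}\;\frac{\|r_l\|^{1-\nu}\|r_k\|^{\nu}}{\|r_j\|},$$

where $\kappa=\kappa(A)=\|A\|\,\|A^{-1}\|$. Neither inequality involves the order of A, eigenvalue gaps or the departure from normality.

Section 2 extends (3) to any number of steps. Section 3 contains the results for CG, including a count of the converged Ritz pairs and a bound for the effect of a restart. Section 4 treats GMRES by a different method, which differentiates the iterates of shifted systems with respect to the shift. All computations are assumed exact. The Euclidean norm is denoted by $\|\cdot\|$ and the columns of the identity matrix by $e_j$.

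## 2. The conjugate gradient method and its Ritz pairs

This section expresses the earlier error norms through the Ritz pairs of the current step. In sections 2 and 3, A is SPD, $k\ge1$ and $\epsilon_k\ne0$.

### 2.1. Relative residuals

For real polynomials put

$$\langle p,q\rangle=\epsilon_0^TA\,p(A)q(A)\epsilon_0,\qquad \|p\|^2=\langle p,p\rangle .$$

This form is positive definite on the polynomials of degree at most k, and $\langle p,q\rangle=\langle pq,1\rangle$. Let $P_j\in\Pi_j$ be the CG polynomial, so that $\|P_j\|=E_j$. If $\deg Q\le k$, then $Q-Q(0)P_k$ vanishes at the origin, and the minimality of $P_k$ gives

$$\langle P_k,Q\rangle=Q(0)E_k^2 . \tag{4}$$

The $P_j$ are orthogonal polynomials for the spectral measure of $r_0$, and we use the classical properties of their zeros [19, §3.3]. For $j\le k$, $P_j$ has j simple positive zeros, which are the Ritz values of step j. If $\mu_1<\dots<\mu_l$ are the zeros of $P_l$ and $l<k$, each of the intervals $(0,\mu_1),(\mu_1,\mu_2),\dots,(\mu_{l-1},\mu_l)$ contains a zero of $P_k$.

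Let $(\theta_i,y_i)$, with $\theta_1<\dots<\theta_k$, be the Ritz pairs of step k. We measure their accuracy by

$$s_i=\frac{\|Ay_i-\theta_iy_i\|_{A^{-1}}}{\theta_i\|y_i\|_{A^{-1}}},\qquad t_i=\frac{\|Ay_i-\theta_iy_i\|_{A^{-1}}}{\|y_i\|_{A}},\qquad s^{(k)}=\min_i s_i .$$

Quantities of this kind come from relative perturbation theory, see Drmač [7]. The number $s_i^2$ is a weighted mean of $(1-\lambda/\theta_i)^2$ over the eigenvalues λ of A. Hence some eigenvalue satisfies

$$|\lambda-\theta_i|\le s_i\theta_i .$$

The usual residual is controlled too, since $\|Ay_i-\theta_iy_i\|\le t_i\sqrt{\theta_i\|A\|}\,\|y_i\|$.

**Lemma 1.** *Let $L_i(\lambda)=P_k(\lambda)/(1-\lambda/\theta_i)$ and $Y_i=L_i-P_k=\lambda L_i/\theta_i$. The polynomials $P_k,Y_1,\dots,Y_k$ are mutually orthogonal, and*

$$\|L_i\|=\frac{E_k}{s_i},\qquad \|Y_i\|=\frac{E_k}{t_i},\qquad 0<s_i=\frac{t_i}{\sqrt{1+t_i^2}}<1 .$$

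*Proof.* The vector $y_i=L_i(A)r_0$ lies in $\mathcal K_k$, and $Ay_i-\theta_iy_i=-\theta_ir_k$ is orthogonal to $\mathcal K_k$. So $y_i$ is the Ritz vector, and $\|Ay_i-\theta_iy_i\|_{A^{-1}}=\theta_iE_k$.

We also have $\|y_i\|_{A^{-1}}=\|L_i\|$ and $Y_i(A)\epsilon_0=y_i/\theta_i$, which gives the two norms. The $Y_i$ are orthogonal to each other because Ritz vectors are A-orthogonal, and to $P_k$ by (4). The last relation follows from $\|L_i\|^2=E_k^2+\|Y_i\|^2$. ■

### 2.2. An expression for the earlier errors

The next theorem says that the convergence curve, read backwards, is given by another CG process. Its eigenvalues are the Ritz values and its weights are their squared residuals. It is a form of the duality of finite sequences of orthogonal polynomials studied by de Boor and Saff [4].

**Theorem 1.** *For $0\le d<k$,*

$$\frac{E_k^2}{E_{k-d-1}^2-E_k^2}=\min_{R\in\Pi_d}\sum_{i=1}^kt_i^2R(\theta_i)^2 . \tag{5}$$

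*Proof.* By Lemma 1, the elements of $\Pi_k$ are the polynomials $Q=P_k+\sum_ic_iY_i$, and

$$\|Q\|^2=E_k^2\Big(1+\sum_ic_i^2/t_i^2\Big).$$

For large λ,

$$\frac{Q(\lambda)}{P_k(\lambda)}=1+\sum_i\frac{c_i\lambda}{\theta_i-\lambda}=1-\sum_{p\ge0}\lambda^{-p}\sum_ic_i\theta_i^p .$$

Thus $\deg Q\le k-d-1$ if and only if $\sum_ic_iR(\theta_i)=R(0)$ for all R of degree at most d. By (2), the minimum of $\sum_ic_i^2/t_i^2$ under this condition is $(E_{k-d-1}^2-E_k^2)/E_k^2$.

The same minimum is the squared norm of the functional $R\mapsto R(0)$ on the polynomials of degree at most d, normed by $(\sum_it_i^2R(\theta_i)^2)^{1/2}$. This squared norm is the reciprocal of the right-hand side of (5). ■

For $d=0$, comparison with (3) gives $\prod_i\theta_i/\hat\theta_i=1+\sum_it_i^2$.

## 3. Superlinear convergence of CG

We now bound the Ritz residuals by quantities read from the convergence curve. The first two theorems rest on a standard property of interlacing zeros.

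**Lemma 2.** *Let $0<\xi_1\le\dots\le\xi_N$ with $\xi_i<\xi_{i+2}$. Let S and R be the products of the factors $1-\lambda/\xi_i$ over the odd and the even indices respectively. Then $R/S$ is a convex combination of the constant 1 and the functions $1/(1-\lambda/\xi_i)$ with i odd.*

*Proof.* The zeros of S are simple and $\deg R\le\deg S$, so $R/S$ is a linear combination of these functions. The constant term is the limit of $R/S$ at infinity, which is nonnegative.

For $i=2p+1$, the coefficient is $R(\xi_i)$ divided by the value at $\xi_i$ of the other factors of S. In the numerator, p factors are nonpositive and the others are nonnegative. In the denominator, exactly p factors are negative. The coefficient is therefore nonnegative. Setting $\lambda=0$ shows that the coefficients sum to 1. ■

**Theorem 2.** *Let $0\le l<k$ and $j=\lfloor(l+k)/2\rfloor$. Then*

$$s^{(k)}\le\frac{E_l\,E_k}{E_j^2}. \tag{6}$$

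*Proof.* Apply Lemma 2 to the zeros of $P_lP_k$, each of which is at most double. Then $RS=P_lP_k$ and $R\in\Pi_j$. The polynomial $R^2=P_lP_k\,R/S$ is a convex combination of $P_lP_k$ and of polynomials $P_lP_k/(1-\lambda/\xi)$, where ξ is a zero of $P_lP_k$.

Apply the functional $\langle\cdot,1\rangle$ to each of them. By (4), the value is $E_k^2$ for $P_lP_k$, and also when ξ is a zero of $P_l$. Otherwise $\xi=\theta_i$ for some i, and the value is

$$\langle P_l,L_i\rangle\le E_lE_k/s_i .$$

All these values are at most $E_lE_k/s^{(k)}$. Hence $E_j^2\le\langle R^2,1\rangle\le E_lE_k/s^{(k)}$. ■

The two groups of steps need not have the same length.

**Corollary 1.** *Let $0\le l<j<k$ and $\nu=(j-l)/(k-l)$. There is a step p, with $l<p\le k$, such that $s^{(p)}\le E_l^{1-\nu}E_k^{\nu}/E_j$.*

*Proof.* Let $f(p)$ be $\ln E_p$ minus the affine function that agrees with it at l and k. We must find p with $s^{(p)}\le e^{-f(j)}$, so we may assume $f(j)>0$.

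Let f be largest on $\{l,\dots,k\}$ at $j'$, and put $m=\min(j'-l,k-j')\geq 1$. One of the values $f(j'\pm m)$ is zero and the other is at most $f(j')$. Therefore

$$2f(j')-f(j'-m)-f(j'+m)\ge f(j),$$

and Theorem 2 gives the result with $p=j'+m$. ■

The theorem of van der Sluis and van der Vorst compares the running process with a process started afresh. The following result is a converse in those terms.

**Theorem 3.** *Let $0<l<k$. Let $\widetilde E_k$ be the A-norm of the error after k steps in all, when CG is restarted at step l. Then*

$$\widetilde E_k\le E_k/s^{(k)} .$$

*Proof.* Choose one zero of $P_k$ in each of the l intervals described in section 2.1, and let $S\in\Pi_l$ have these zeros. Lemma 2 applies to $P_l/S$. Thus $(P_k/S)P_l$ is a convex combination of $P_k$ and some of the $L_i$, and its norm is at most $E_k/s^{(k)}$. Since $P_k/S\in\Pi_{k-l}$, this norm is at least $\widetilde E_k$. ■

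A few large Ritz values often converge early, and they alone may then satisfy (6). The next theorem allows us to disregard them, at the price of one step each. It also shows that a strong speed-up requires many converged pairs.

**Theorem 4.** *Let $m\ge1$, $c\ge0$ and $l=k-2m-c+1\ge0$. Suppose that $a=E_lE_k/E_{k-m}^2<1$. Then*

1. *$t_i\le a/(1-a^2)$ for some $i\le k-c$;*
2. *$t_i\le\kappa^c\,a/(1-a^2)$ for at least $c+1$ indices i.*

*Proof.* Let R attain the minimum in (5) for $d=m-1$, and let $q\in\Pi_c$. Then $qR^2\in\Pi_{k-l-1}$, and Theorem 1 gives

$$\frac{E_k^2}{E_l^2}\le\sum_it_i^2q(\theta_i)^2R(\theta_i)^4\le\max_i\frac{q(\theta_i)^2}{t_i^2}\,\Big(\frac{E_k^2}{E_{k-m}^2-E_k^2}\Big)^2 .$$

Since $l\le k-m$, we have $E_k/E_{k-m}\le a$. It follows that, for some i,

$$0<t_i\le|q(\theta_i)|\,\frac a{1-a^2}.$$

For the first part, let q vanish at the c largest Ritz values. Then $i\le k-c$ and $|q(\theta_i)|\le1$. For the second part, let q vanish at the c Ritz values with the smallest $t_i$. Then i is none of these c indices, and $|q(\theta_i)|\le\kappa^c$. ■

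We finish this section by showing that (6) cannot be improved.

**Theorem 5.** *Let $0\le l\le k-3$ and $0<a<1$. There are SPD systems of order $k+1$ for which $s^{(k)}=a$ and the right-hand side of (6) is arbitrarily close to a.*

*Proof.* Put $t=a/\sqrt{1-a^2}$. For distinct positive numbers $\theta_i$, let $\Theta=\mathrm{diag}(\theta_i)$, $g_i=t\sqrt{\theta_i}$, and

$$A=\begin{pmatrix}\Theta&g\\ g^T&1+kt^2\end{pmatrix},\qquad r_0=\begin{pmatrix}v\\0\end{pmatrix},\qquad v_i=\frac1{g_i\prod_{p\ne i}(\theta_i-\theta_p)} .$$

The Schur complement of Θ is 1, so A is SPD and $\|e_{k+1}\|_{A^{-1}}=1$. The number $g^T\Theta^pv$ is a divided difference of $\lambda^p$. It equals 0 for $p\le k-2$ and 1 for $p=k-1$. Hence $\mathcal K_k=\mathrm{span}\{e_1,\dots,e_k\}$ and $\epsilon_k\ne0$. The Ritz pairs are $(\theta_i,e_i)$, with $t_i=t$ and $s_i=a$.

Take $\theta_2,\dots,\theta_k$ in $[1,1+\eta]$ and let $\theta_1\to0$. The nodes stay distinct in the limit, so the minimum in (5) converges to its value for $\theta_1=0$. For $1\le d<k$ this value is at least $t^2$, and the choice $R=1-\lambda$ shows that it is at most $t^2(1+k\eta^2)$.

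Letting $\eta\to0$, we obtain $E_k/E_p\to a$ for all $p\le k-2$. Both l and j are such indices. ■

## 4. The GMRES method

For a general matrix the zeros of the residual polynomials do not interlace, and there is no spectral measure. This section replaces both by an argument in the complex plane.

From now on A is any nonsingular complex matrix, polynomials are complex, and $r_j$ is the GMRES residual. We define

$$\sigma_k(z)=\min_{0\ne y\in\mathcal K_k}\frac{\|Ay-zy\|}{\|y\|},\qquad \delta_k=\min_{0\ne y\in\mathcal K_k,\ z\in\mathbb C}\frac{\|Ay-zy\|}{\|Ay\|},\qquad C_k=2\sqrt{k(1+2\ln\kappa)} .$$

The sublevel sets of $\sigma_k$ are the pseudospectra of the rectangular Arnoldi matrix [20], and the minimizing vectors are the refined vectors of Jia [12]. A pair attaining $\delta_k$ is an exact eigenpair of $(I+B)A$ for some B with $\|B\|=\delta_k$.

Scaling A changes neither the residuals nor $\delta_k$, so **we take $\|A\|=1$ in all lemmas and proofs of sections 4.1–4.3**. We write $|z|_+=\max(1,|z|)$. The number $\delta_k$ is the least sine of the angle between y and Ay. Together with the triangle inequality, this gives

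$$\sigma_k(z)\ge\delta_k\max(1/\kappa,|z|),\qquad |z|_+\le1+\sigma_k(z). \tag{7}$$

We write $\partial=\partial/\partial z$ and $\bar\partial=\partial/\partial\bar z$, so that $4\partial\bar\partial$ is the Laplacian. Integrals without limits are taken over $\mathbb C$ with respect to area.

### 4.1. Shifted systems

Assume $r_k\ne0$. Then $\mathcal K_{k+1}$ has dimension $k+1$, and $A-zI$ is injective on $\mathcal K_k$ for every z. In particular $\sigma_k(z)>0$ and $\delta_k>0$.

For $p\le k$, let $u_p(z)\in\mathcal K_p$ minimize the norm of

$$r_p(z)=r_0-(A-zI)u_p(z).$$

The normal equations are nonsingular, so $u_p$ is a smooth function on $\mathbb C$. Moreover $r_p(0)=r_p$. Let $\varphi_i(A)r_0$, with $\deg\varphi_i=i$, be the orthonormal Arnoldi vectors, and put

$$\Phi_p(z)=\sum_{i=0}^p|\varphi_i(z)|^2 .$$

The function $u_k$ is not holomorphic. Its derivative $\bar\partial u_k(z)$ lies in $\mathcal K_k$, and this is the vector to which we shall apply the definition of $\sigma_k(z)$.

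**Lemma 3.** *Let $r_k\neq0$ and $p\le k$.*

1. *$\|r_p(z)\|^2=1/\Phi_p(z)$, and $|Q(z)|^2\le\Phi_p(z)\|Q(A)r_0\|^2$ whenever $\deg Q\le p$.*
2. *$\Phi_p(z)\le\Phi_k(z)\,|z|_+^{-2(k-p)}$.*
3. *$\ln\Phi_p$ is subharmonic, and $\rho=\partial\bar\partial\ln\Phi_k$ satisfies $\int\rho=\pi k$.*
4. *$\|(A-zI)\,\bar\partial u_k(z)\|^2=\rho(z)/\Phi_k(z)$.*

*Proof.* The vectors $r_0-(A-zI)u$ with $u\in\mathcal K_p$ are the vectors $Q(A)r_0$ with $\deg Q\le p$ and $Q(z)=1$. Expanding Q in the $\varphi_i$ and using the Cauchy–Schwarz inequality gives the first part, together with

$$r_p(z)=\frac1{\Phi_p(z)}\sum_{i=0}^p\overline{\varphi_i(z)}\,\varphi_i(A)r_0 . \tag{8}$$

If Q is admissible at step p, then Q and $(\lambda/z)^{k-p}Q(\lambda)$, for $z\neq0$, are admissible at step k. This proves the second part.

Let $\varphi=(\varphi_0,\dots,\varphi_k)^T$. Differentiation gives

$$\rho=\frac{\|\varphi'\|^2}{\Phi_k}-\frac{|\varphi^H\varphi'|^2}{\Phi_k^2}\ge0,$$

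and the same computation applies to $\Phi_p$. The radial derivative of $\ln\Phi_k$ is $2k/|z|+O(|z|^{-2})$ at infinity, so Green's formula gives $\int\rho=\pi k$.

Finally, $\bar\partial r_k(z)=-(A-zI)\bar\partial u_k(z)$. By (8), the coordinates of this vector in the Arnoldi basis are the complex conjugates of the entries of

$$\frac1{\Phi_k}\Big(\varphi'-\frac{\varphi^H\varphi'}{\Phi_k}\,\varphi\Big).$$

Its squared norm is therefore $\rho/\Phi_k$. ■

### 4.2. A weighted inequality

The next lemma is a dual form, in one variable, of the Ohsawa–Takegoshi extension theorem [15]. We give a full proof. It uses the integral identity of Berndtsson [2], with weights of the kind introduced by Błocki [3] and by Guan and Zhou [10].

**Lemma 4.** *Let $0<\alpha\le1$ and $W(z)=(1+\alpha^2|z|^{-2})(1+|z|^2)$. Let ψ be continuous and subharmonic on $\mathbb C$. Let F be smooth on $\mathbb C$, with $|F|^2e^\psi=O(|z|^{-2})$ at infinity. Then*

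$$\pi|F(0)|^2e^{\psi(0)}\le\Big(1+2\ln\frac1\alpha\Big)\int|\bar\partial F|^2\,W e^{\psi}.$$

*Proof.* We may assume that the integral is finite. Let h be a smooth function with values in $[0,1]$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. The Dirichlet integral of the cutoff $h(\ln|z|/N)$ tends to zero as $N\to\infty$, and $|F|^2We^\psi$ is bounded at infinity. It is therefore enough to treat F with compact support. By mollification we may then take ψ smooth.

Regard W as a function of $\tau=\ln|z|^2$, and let primes denote derivatives in τ. Define

$$g(\tau)=\int_\tau^\infty\frac{du}{W(u)},\qquad M=g(-\infty)=\int_0^\infty\frac{du}{(u+\alpha^2)(u+1)}\le1+2\ln\frac1\alpha,$$

$$\chi=\ln\frac Mg,\qquad w(\tau)=\int_0^\infty e^{\chi(\tau)-\chi(\tau+u)}\,du .$$

Since $\ln W$ is convex in τ, the function

$$\frac1{\chi'}=Wg=\int_0^\infty \frac{W(\tau)}{W(\tau+u)}\,du$$

is nonincreasing. So χ is convex and $0<w\le1/\chi'$. From $w'=w\chi'-1$ we obtain

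$$-1\le w'\le0,\qquad w\chi''-w''=|w'|\chi',\qquad w+\frac{|w'|}{\chi'}=Wg . \tag{9}$$

The function χ is a smooth function of $|z|^2$ that vanishes at $z=0$. Hence, as $z\to0$, both $\chi'$ and $\chi''$ are $O(|z|^2)$, $w=O(|\tau|)$ and $w'\to-1$.

Put $\Psi=\psi+\chi$ and $v=|F|^2e^\Psi$. Direct differentiation gives

$$\partial\bar\partial v=2\,\mathrm{Re}\,\partial\big(\bar F\,\bar\partial F\,e^\Psi\big)+\big(|\partial F+F\partial\Psi|^2-|\bar\partial F|^2\big)e^\Psi+v\,\partial\bar\partial\Psi .$$

Multiply by w and integrate. By Green's formula and the limit $w'\to-1$, the left-hand side becomes

$$-\pi v(0)+\int\frac{v\,w''}{|z|^2}.$$

On the right-hand side, integrate the first term by parts, using $\partial w=w'/z$. Drop the nonnegative term $|\partial F+F\partial\Psi|^2$, and use $\partial\bar\partial\Psi\ge\chi''/|z|^2$. With (9) this yields

$$\pi v(0)\le\int\Big(w|\bar\partial F|^2+2|w'|\frac{|F|}{|z|}|\bar\partial F|-|w'|\chi'\frac{|F|^2}{|z|^2}\Big)e^\Psi\le\int\Big(w+\frac{|w'|}{\chi'}\Big)|\bar\partial F|^2e^\Psi .$$

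By (9) and $e^\chi=M/g$, the last integral equals $M\int|\bar\partial F|^2We^\psi$. ■

We now combine the two lemmas to obtain a bound for a GMRES residual from a subharmonic function. The use of $\bar\partial$ estimates together with lower bounds for $A-zI$ has a precedent in Putinar's work on hyponormal operators [16].

**Lemma 5.** *Let $r_k\ne0$. Let $P\ne0$ be a polynomial of degree at most d, let $q\in\Pi_c$, and let $m\ge0$ be an integer with $d+m+c<k$. Let ψ be continuous and subharmonic on $\mathbb C$, with*

$$e^\psi=O(|z|^{2m})\ \text{at infinity},\qquad |P|^2e^\psi\le\Phi_k\,|z|_+^{-2c-2}\ \text{on }\mathbb C. \tag{10}$$

*Put $G=e^{\psi(0)/2}\min_{R\in\Pi_{m+c}}\|R(A)P(A)r_0\|$. Then*

$$G\le2\sqrt k\,\sup_z\frac{|q(z)|}{|z|_+^{\,c-1}\,\sigma_k(z)} . \tag{11}$$

*If $c=0$, we also have $G\le C_k/\delta_k$.*

*Proof.* Let $f=P(A)r_0$, and let $\tilde r=R(A)f$ attain the minimum. This vector is nonzero because $\deg RP<k$. By minimality, $\tilde r^HA^if=0$ for $1\le i\le m+c$, and $\tilde r^Hf=\|\tilde r\|^2$.

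Let $D(\lambda,z)$ be the polynomial $(P(\lambda)-P(z))/(\lambda-z)$, and define

$$X(z)=D(A,z)r_0+P(z)u_k(z),\qquad F(z)=q(z)\Big(1+z\,\frac{\tilde r^HX(z)}{\|\tilde r\|^2}\Big).$$

We have $f-(A-zI)X(z)=P(z)r_k(z)$, which is $O(|z|^{d-k})$ by Lemma 3. For large z it follows that

$$X(z)=-\sum_{i\ge0}z^{-i-1}A^if+O(|z|^{d-k-1}).$$

The orthogonality relations and the inequality $k-d\ge m+c+1$ give $F=O(|z|^{-m-1})$. So F satisfies the assumptions of Lemma 4, and $F(0)=1$.

Next, $\bar\partial X=P\,\bar\partial u_k$ and $\bar\partial u_k\in\mathcal K_k$. The last part of Lemma 3 gives

$$\|\tilde r\|^2\,|\bar\partial F|^2\le|q|^2|z|^2|P|^2\,\frac{\rho}{\Phi_k\,\sigma_k^2}.$$

Insert this in Lemma 4. Using (10), $1+|z|^2\le2|z|_+^2$ and $\int\rho=\pi k$, we obtain

$$G^2\le2k\Big(1+2\ln\frac1\alpha\Big)\sup_z\frac{|q(z)|^2\,(\alpha^2+|z|^2)}{|z|_+^{2c}\,\sigma_k(z)^2}.$$

The choice $\alpha=1$ gives (11). If $c=0$, then $q=1$, and for $\alpha=1/\kappa$ the supremum is at most $2/\delta_k^2$ by (7). ■

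### 4.3. Superlinear convergence and restarting

The following theorem is our main result for general matrices.

**Theorem 6.** *Let A be nonsingular, $r_k\ne0$, $0\le l<j<k$ and $\nu=(j-l)/(k-l)$. Then*

$$\delta_k\le C_k\,\frac{\|r_l\|^{1-\nu}\|r_k\|^\nu}{\|r_j\|},\qquad \min_z\frac{\sigma_k(z)}{\|A\|}\le4\sqrt k\;\frac{\|r_l\|^{1-\nu}\|r_k\|^\nu}{\|r_j\|}. \tag{12}$$

*Proof.* Take

$$\psi=(1-\nu)\ln\Phi_l+\nu\ln\Phi_k . \tag{13}$$

By Lemma 3, ψ is subharmonic, $e^\psi=O(|z|^{2j})$ and $e^\psi\le\Phi_k|z|_+^{-2(k-j)}$. Hence (10) holds with $P=1$, $m=j$ and any $c<k-j$. Moreover $e^{-\psi(0)/2}=\|r_l\|^{1-\nu}\|r_k\|^\nu$.

Lemma 5 with $c=0$ gives the first inequality. For the second, use (11). By (7) and $\min\sigma_k\le\sigma_k(0)\le1$, we have $|z|_+/\sigma_k(z)\le2/\min\sigma_k$. ■

Equivalently, the sequence $\ln\|r_0\|,\dots,\ln\|r_k\|$ exceeds its greatest convex minorant by at most $\ln(C_k/\delta_k)$.

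If A is diagonalizable, the approximate eigenvectors can be attached to true eigenvalues and counted.

**Theorem 7.** *Under the assumptions of Theorem 6, suppose that $A=Z\Lambda Z^{-1}$ with Λ diagonal, and let $0\le c<k-j$. Then at least $c+1$ distinct eigenvalues λ of A satisfy*

$$\frac{\sigma_k(\lambda)}{\|A\|}\le8\sqrt k\,\kappa(Z)\,(2\kappa)^c\;\frac{\|r_l\|^{1-\nu}\|r_k\|^\nu}{\|r_{j+c}\|}.$$

*Proof.* Since $r_k\ne0$, A has more than k distinct eigenvalues. Number them so that $\sigma_k(\lambda_1)\le\sigma_k(\lambda_2)\le\cdots$, and put $\sigma_*=\sigma_k(\lambda_{c+1})\le2$. Apply (11) with the function (13) and $q(z)=\prod_{i\le c}(1-z/\lambda_i)$. Each factor of q has modulus at most $\kappa|z-\lambda_i|\le2\kappa|z|_+$.

Fix z and let λ be a nearest eigenvalue. The Bauer–Fike theorem gives $|z-\lambda|\le\kappa(Z)\sigma_k(z)$. If λ is one of $\lambda_1,\dots,\lambda_c$, the quotient in (11) is therefore at most $(2\kappa)^c\kappa(Z)/2$.

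Otherwise $\sigma_*\le\sigma_k(\lambda)\le\sigma_k(z)+|z-\lambda|\le2\kappa(Z)\sigma_k(z)$. By (7), the quotient is then at most $(2\kappa)^c(1+2\kappa(Z)/\sigma_*)$.

In both cases the quotient is at most $4(2\kappa)^c\kappa(Z)/\sigma_*$, and the result follows. ■

The last theorem shows that a restart can do great harm only if the Krylov subspace of the full method contains an approximate eigenvector. Its proof uses the fact that an equilibrium measure grows with its mass (compare [6]), in a form that we derive directly.

**Theorem 8.** *Let A be nonsingular and $r_{k+1}\ne0$. Let $\tilde r_k$ be the residual after k steps in all, when GMRES is restarted N times at arbitrary steps. Then*

$$\|\tilde r_k\|\le\Big(\frac{C_{k+1}}{\delta_{k+1}}\Big)^{2N}\|r_k\| .$$

*Proof.* Consider first one restart, at step l. Let $\mathcal F$ be the set of continuous subharmonic functions v on $\mathbb C$ such that $v\le\ln\Phi_k$ and $v-2l\ln|z|_+$ is bounded above. Let U be the pointwise supremum of $\mathcal F$. Since $\ln\Phi_l\in\mathcal F$,

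$$\ln\Phi_l\le U\le\ln\Phi_k .$$

By the maximum principle outside the unit disc, every $v\in\mathcal F$ satisfies

$$v(z)\le\max_{|\zeta|\le1}\ln\Phi_k(\zeta)+2l\ln|z|_+ ,$$

and so does U. The gradient of $\ln\Phi_k$ is bounded by some constant L. Hence $v(\cdot+h)-L|h|$ belongs to $\mathcal F$ whenever v does, and U is Lipschitz continuous. As a continuous supremum of subharmonic functions, U is subharmonic.

Around a point where $U<\ln\Phi_k$, take a disc on which $\max U<\min\ln\Phi_k$. Replacing U in this disc by the harmonic function with the same boundary values gives an element of $\mathcal F$ that is at least U. So U is harmonic there. The continuous function $\ln\Phi_k-U$ is thus nonnegative, and subharmonic where it is positive. It is therefore subharmonic on $\mathbb C$.

We apply Lemma 5 twice, with $k+1$ in place of k and $c=0$. Put $K=C_{k+1}/\delta_{k+1}$. By Lemma 3, the second condition in (10) holds whenever $|P|^2e^\psi\le\Phi_k$. The choice $P=1$, $m=l$, $\psi=U$ gives

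$$e^{U(0)/2}\,\|r_l\|\le K .$$

Now let $P_l$ be the GMRES polynomial of step l. Choose $P=P_l/\|r_l\|$, $m=k-l$ and $\psi=\ln\Phi_k-U$. Then $|P|^2\le\Phi_l\le e^U$ and $e^\psi\le\Phi_k/\Phi_l=O(|z|^{2m})$, so (10) holds. We obtain

$$\frac{e^{-U(0)/2}}{\|r_k\|}\cdot\frac{\|\tilde r_k\|}{\|r_l\|}\le K .$$

The product of the two inequalities is the assertion for $N=1$.

For several restarts, introduce them one at a time in chronological order. Suppose the latest one so far is at step p, with residual $f=Q(A)r_0$ and $Q\in\Pi_p$. The Krylov subspace of dimension $k+1-p$ generated by f lies in $\mathcal K_{k+1}$. Also, $k+1-p$ GMRES steps from f leave a nonzero residual, because $r_{k+1}\ne0$. The case $N=1$, applied to f, shows that the next restart multiplies the final residual norm by at most $K^2$. ■

### 4.4. An example

The following family shows the limits of any improvement of Theorem 6. Let $k=2m$, and let $A=I-J$ have order $k+1$, where

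$$Je_i=w_ie_{i+1}\ \ (i\le k),\qquad Je_{k+1}=0,\qquad w_i=\begin{cases}1/2,&i\le m,\\ 1/8,&i>m.\end{cases}$$

Then $\|A\|\le3/2$ and $\kappa\le3$. For $r_0=e_1$ we can take $\varphi_i(z)=(1-z)^i/(w_1\cdots w_i)$. By (8), $\|r_p\|/(w_1\cdots w_p)$ lies between $\sqrt3/2$ and 1. Hence

$$\frac{\|r_0\|^{1/2}\|r_k\|^{1/2}}{\|r_m\|}\le\frac2{\sqrt3}\,2^{-m}. \tag{14}$$

Let $y\in\mathcal K_k$, $f=(A-zI)y$ and $\zeta=1-z$. The components satisfy

$$f_1=\zeta y_1,\qquad f_{i+1}=\zeta y_{i+1}-w_iy_i,\qquad y_{k+1}=0 .$$

Solve these equations forwards if $|\zeta|\ge1/4$, and backwards otherwise. With $a_p=\prod_{i<p}4w_i=2^{m-|p-m-1|}$, both cases give

$$|y_p|\le4a_p\sum_{i=1}^{k+1}\frac{|f_i|}{a_i}.$$

Since $\sum a_p^2\le\frac53\,4^m$ and $\sum a_p^{-2}\le\frac83$, we get $\sigma_k(z)\ge2^{-m}/9$ for every z.

**Remarks:**

1. In this example $\delta_k$ is at least one sixteenth of the left-hand side of (14), which is exponentially small. The power of the quotient in (12) therefore cannot be raised, and both inequalities are sharp up to a factor $O(\sqrt k)$.

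2. The only Ritz pair of step $p\le k$ is $(1,e_p)$, and its residual norm is $w_p\ge1/8$. So Theorem 6 would be false if $\delta_k$ were defined with Ritz pairs only.

3. The only eigenvalue is 1, and $\sigma_k(z)\ge1/8-|z-1|$. For large m, the points z with a small residual are thus pseudo-eigenvalues at a fixed distance from the spectrum. This also explains why there is no conflict with [8, 9]: those results prescribe eigenvalues and Ritz values, and Theorem 6 restricts neither.

## 5. Conclusion

We have proved converses to the classical explanation of superlinear convergence. In exact arithmetic, CG and GMRES cannot speed up by a large factor, or lose a large factor through a restart, unless the Krylov subspace contains an approximate eigenvector of corresponding accuracy. For CG this vector is a Ritz vector, and the constant in (6) is optimal. For GMRES the statement holds for every nonsingular matrix, with the optimal power of the residual in (12).

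These conditions are necessary only: a small eigenpair residual need not produce a speed-up. We do not know whether the factor $\sqrt k$ in Theorem 6 can be removed, or whether the exponent $2N$ in Theorem 8 can be lowered to N.
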